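# Concavity of the Secular Function and a Sharp Krylov Rate for Second Order Cone Linear Complementarity Problems That Are Monotone after a Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Yang, Shen and Li turned the second order cone linear complementarity problem (SOCLCP) into the search for a zero $s_*$ of a rational function $h(s)$. They determined the sign of $h$ on $(0,\infty)$ when the matrix $M$ has the globally uniquely solvable (GUS) property. We assume only that $M+M^\top\succeq 2\alpha J$ for some real $\alpha$, where $J=\mathrm{diag}(1,-1,\dots,-1)$. Every GUS matrix and every matrix copositive on the cone meets this assumption. We prove that, for $s>\alpha$, the product of $h$ with an explicit factor is an operator concave function of $(s-\alpha)^2$, and we give its integral representation. The assumption is necessary for concavity to hold for all constant vectors, and the description is exact up to locally uniform limits. The known sign table follows, together with regions free of nonreal zeros.

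We then add one fixed starting vector to the shift-and-invert Arnoldi reduction. Suppose also that $h\not\equiv0$ and that $s_*$ and the shift $s_0$ exceed $\alpha$. After $\ell$ steps in exact arithmetic, the relative errors in $s_*-\alpha$ and in the direction of the solution are $O(\rho^\ell)$, where $\rho=|s_*-s_0|/(s_*+s_0-2\alpha)$. The constants depend on $\rho$ alone, and the rate is the best possible in the worst case for the information used.

**Key words.** Second-order cone, linear complementarity problem, GUS, secular function, operator concave function, Krylov subspace

**AMS subject classifications.** 90C33, 65K05, 65F15, 47A63

## 1 Introduction

Let $n\ge2$, $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The *second order cone linear complementarity problem* asks for $x$ with

$$x\in\mathbb K^n,\qquad Mx+q\in\mathbb K^n,\qquad x^\top(Mx+q)=0,\tag{1.1}$$

where $\mathbb K^n=\{x:\|x_{(2:n)}\|\le x_{(1)}\}$. Apart from solutions with $x=0$ or $Mx+q=0$, the solutions are the vectors $x_*$ satisfying

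$$Mx_*+q=s_*Jx_*,\qquad x_*\in\partial\mathbb K^n,\tag{1.2}$$

with a multiplier $s_*>0$. If $M-s_*J$ is nonsingular, then $s_*$ is a zero of the *secular function*

$$h(s)=x(s)^\top Jx(s),\qquad x(s)=-(M-sJ)^{-1}q.$$

The matrix $M$ has the *GUS property* if (1.1) has exactly one solution for each $q$. Yang and Yuan [14] characterized this property, and Zhang and Yang [16] built a bisection-Newton method on their characterization.

The work closest to ours is that of Zhang, Yang, Shen and Li [17]. Their main theorem [17, Theorem 5.1] concerns a GUS matrix and a generic $q$ for which (1.1) is nontrivial. It tabulates the sign of $h$ on $(0,\infty)$, where $h$ has one pole and one or two zeros. They also construct a reduced function that shares $\ell$ Taylor coefficients with $h$ [17, Theorem 6.1], but they give no bound for the error in its zero. They ask what remains true without the GUS property, and how the initial shift should be chosen.

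The later methods [8, 13] are for symmetric positive definite $M$, and [15] studies the solvability of pseudomonotone problems. For nonsymmetric $M$, we know of no finer description of $h$ than the one in [17], and of no a priori convergence rate for such a reduction.

In this paper we replace the GUS property by the weaker condition

$$M+M^\top\succeq2\alpha J.\tag{H$_\alpha$}$$

Our main result, Theorem 3.1, represents $h$ on the whole half-plane $\operatorname{Re}s>\alpha$ and exhibits a hidden concavity, from which the table of [17] follows. This concavity holds for all $q$ only under (H$_\alpha$). Theorem 3.3 shows that, up to limits, $h$ obeys no further restriction.

Our second result, Theorem 4.1, is an error bound for a block version of the reduction in [17]. It requires (H$_\alpha$), $h\not\equiv0$ and $s_0,s_*>\alpha$. The bound involves neither $n$ nor any norm, condition number or spectral gap, and it allows $M-s_*J$ to be singular. When $M+M^\top\succ0$, it also yields a rule for choosing the shift.

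Several ideas are borrowed. Removing one exceptional pole by a squared factor comes from the theory of generalized Nevanlinna functions [4]. The skew blocks in Theorem 3.3 are the lossless sections of Foster's synthesis [6]. For the trust-region subproblem, complex roots were located in [1], and a second, random, starting vector was used for the hard case in [3]. Lemma 4.3 begins with the usual error argument for monotone variational inequalities [5], written for a Cayley transform. The cyclic shift in Theorem 4.2 is a standard worst case for Krylov methods [10].

Section 2 collects known facts. Section 3 describes $h$, section 4 treats the computation of $s_*$, and section 5 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$th coordinate vector, and $\mathcal K_j(R,x)=\operatorname{span}(x,Rx,\dots,R^{j-1}x)$. We write

$$\langle x,y\rangle=x^\top Jy,\qquad Q(x)=\langle x,x\rangle,\qquad A=JM,\qquad b=-Jq,$$

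with no complex conjugation. Thus

$$x(s)=(A-sI)^{-1}b,\qquad h(s)=Q(x(s)),\qquad \langle Ax,x\rangle=x^\top Mx.$$

The largest real part of an eigenvalue of $A$ is denoted by $\tau$. Finally, $\Omega=\mathbb C\setminus(-\infty,0]$, and $\sqrt z$ is the principal root on $\Omega$.

## 2 Basic facts on the cone and the matrix

If $x,y\in\mathbb K^n$ are nonzero, then $\langle x,y\rangle\ge0$, with equality exactly when they lie on the same ray of $\partial\mathbb K^n$. If $M+M^\top\succ0$, then $M$ has the GUS property [7]. The general criterion is as follows.

**Lemma 2.1** ([14]; see [17, Theorem 2.2]). *$M$ has the GUS property if and only if both of the following hold.*

(i) *$A$ has exactly one eigenvalue in $[0,\infty)$. This eigenvalue is positive, has geometric multiplicity one, and has a right eigenvector $w$ and a left eigenvector $v$ in $\operatorname{int}\mathbb K^n$.*

(ii) *$a^\top Ma\ge0$ and $a^\top M^{-1}a\ge0$ for all $a\in\partial\mathbb K^n$.*

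We also use three classical theorems.

**Lemma 2.2.**

(i) (Finsler; see [9].) *$a^\top Ma\ge0$ for all $a\in\partial\mathbb K^n$ if and only if* (H$_\alpha$) *holds for some $\alpha\in\mathbb R$.*

(ii) (Inertia theorem [11].) *If $JA+A^\top J\succ0$, then $A$ has one eigenvalue with positive real part and $n-1$ with negative real part, counted with algebraic multiplicity.*

(iii) (Nevanlinna; see [2, §V.4].) *Let $\psi$ be analytic in $\Omega$ and real on $(0,\infty)$, with $\operatorname{Im}\psi(z)\ge0$ for $\operatorname{Im}z>0$. Then $\psi(z)$ equals*

$$c+\gamma z+\int_{[0,\infty)}\Big(\frac1{1+t}-\frac1{z+t}\Big)\,d\nu(t),\tag{2.1}$$

*where $c\in\mathbb R$, $\gamma=\lim_{z\to+\infty}\psi(z)/z$, and $\nu\ge0$ is a measure with $\int(1+t)^{-2}d\nu<\infty$.*

By part (i), every GUS matrix and every matrix copositive on $\mathbb K^n$ satisfies (H$_\alpha$) for some $\alpha$. Below, a function *of the form* (2.1) may have any real $\gamma$. Such a function is operator concave on $(0,\infty)$, since each $-1/(z+t)$ is.

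**Lemma 2.3.** *Under* (H$_\alpha$), *$\tau$ is an eigenvalue of $A$ and $\tau\ge\alpha$. At most one eigenvalue, counted with algebraic multiplicity, has real part greater than $\alpha$. If* (H$_\alpha$) *is strict, then $\tau>\alpha$ and all other eigenvalues have real part less than $\alpha$.*

*Proof.* In the strict case, apply Lemma 2.2(ii) to $A-\alpha I$. The single eigenvalue on the right is real because $A$ is real. In general, apply this to $M+\varepsilon I$ and let $\varepsilon\downarrow0$. □

In particular, for a GUS matrix, $\tau$ is the eigenvalue in Lemma 2.1(i).

## 3 Represent the curve of $h(s)$

### 3.1 The general case

For $\alpha\in\mathbb R$, put

$$z_\tau=(\tau-\alpha)^2,\qquad \Phi(z)=(z-z_\tau)^2\,h(\alpha+\sqrt z).\tag{3.1}$$

As $z$ runs over $\Omega$, the point $s=\alpha+\sqrt z$ runs over $\operatorname{Re}s>\alpha$. If $z_\tau=0$, then $\Phi(z_\tau)$ means the limit from the right. The following is our main theorem.

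**Theorem 3.1.** *Suppose* (H$_\alpha$) *holds. For every $q$, the function $\Phi$ is analytic in $\Omega$ and has the form* (2.1) *with $\gamma=q^\top Jq$. In particular,*

$$\Phi'(z)=q^\top Jq+\int_{[0,\infty)}\frac{d\nu(t)}{(z+t)^2},\tag{3.2}$$

*and $\Phi$ is operator concave on $(0,\infty)$. Moreover, $\Phi(z_\tau)\ge0$.*

*Conversely, if for every $q$ the function $\Phi$ is concave for large real $z$, then* (H$_\alpha$) *holds.*

*Proof.* Replacing $M$ by $M-\alpha J$, we may take $\alpha=0$. Note that $Q(b)=q^\top Jq$, and set

$$\Psi(s)=(s^2-\tau^2)^2h(s)-Q(b)s^2 .$$

For any $M$ and large $|s|$, we have $x(s)=-\sum_{j\ge0}s^{-j-1}A^jb$. This gives a convergent Laurent expansion with real coefficients,

$$\Psi(s)=2\langle Ab,b\rangle s+c'+O(1/s).\tag{3.3}$$

Hence $\Phi''(z)=-\tfrac12\langle Ab,b\rangle z^{-3/2}+O(z^{-5/2})$. Since $b$ is arbitrary, the converse follows.

For the direct statement, we first show that

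$$\operatorname{Im}\Psi(s)\ge0\qquad\text{for }\operatorname{Re}s>0,\ \operatorname{Im}s>0.\tag{3.4}$$

Suppose that $M+M^\top\succ0$. By Lemma 2.3, the only possible singularity of $x(s)$ in the closed right half-plane is a simple pole at $\tau$. Thus $\Psi$ has no pole there. On the nonnegative real axis, $\Psi$ is real.

For $\theta>0$, write $x(i\theta)=x'+ix''$ with real $x',x''$. The imaginary part of $(A-i\theta I)x(i\theta)=b$ reads $Ax''=\theta x'$. Therefore

$$\operatorname{Im}\Psi(i\theta)=2(\theta^2+\tau^2)^2\langle x',x''\rangle=\frac{2(\theta^2+\tau^2)^2}{\theta}\langle Ax'',x''\rangle\ge0 .$$

By (3.3), $\liminf\operatorname{Im}\Psi(s)\ge0$ as $s\to\infty$ in the first quadrant. The minimum principle for harmonic functions now gives (3.4). In the semidefinite case, apply this to $M+\varepsilon I$ and let $\varepsilon\downarrow0$. The limit is legitimate because $\tau$ is continuous in $M$ and $A$ has no eigenvalue in the open quadrant.

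By Lemma 2.3, $\psi(z)=\Psi(\sqrt z)$ is analytic in $\Omega$. By (3.4), it meets the hypotheses of Lemma 2.2(iii), and by (3.3), $\psi(z)/z\to0$. Since $\Phi(z)=Q(b)z+\psi(z)$, the representation follows.

It remains to prove $\Phi(z_\tau)\ge0$. If $\tau>0$, the vector $r=\lim_{s\to\tau}(\tau-s)x(s)$ satisfies $Ar=\tau r$, so

$$\Phi(z_\tau)=4\tau^2Q(r)=4\tau\langle Ar,r\rangle\ge0.$$

If $\tau=0$, let $\Phi_\varepsilon$ and $\tau_\varepsilon>0$ belong to $M+\varepsilon I$. Concavity and $\Phi_\varepsilon(\tau_\varepsilon^2)\ge0$ give

$$\Phi_\varepsilon(z)\ge\frac{z-\tau_\varepsilon^2}{1-\tau_\varepsilon^2}\,\Phi_\varepsilon(1)\qquad(\tau_\varepsilon^2<z<1).$$

In the limit, $\Phi(z)\ge z\Phi(1)$ on $(0,1)$. Hence the concave function $\Phi$ has a finite nonnegative limit at $0$. □

The theorem determines the sign pattern of $h$ without unique solvability, and even for singular $M$.

**Corollary 3.1.** *Suppose* (H$_\alpha$) *holds and $h\not\equiv0$. Then $h$ has no nonreal zero in $\operatorname{Re}s>\alpha$. There are $\alpha\le s_-\le\tau\le s_+\le\infty$ such that, for $\alpha<s\ne\tau$,*

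$$h(s)>0\ \text{ if } s_-<s<s_+,\qquad h(s)<0\ \text{ if } s<s_-\text{ or }s>s_+ .$$

*Each of $s_\pm$ that differs from $\alpha$, $\tau$ and $\infty$ is a simple zero of $h$.*

*Proof.* If $\nu=0$, then $\Phi$ is a nonzero real affine function with $\Phi(z_\tau)\ge0$, and all the claims are clear.

Let $\nu\ne0$, so that $\Phi''<0$ on $(0,\infty)$. The set $\{z>0:\Phi(z)\ge0\}\cup\{z_\tau\}$ is an interval, and $\Phi>0$ in its interior. Its endpoints define $s_\pm$. At an endpoint other than $0$, $z_\tau$ and $\infty$, we have $\Phi=0$. If $\Phi'$ also vanished there, that endpoint would be the strict global maximizer, contradicting $\Phi(z_\tau)\ge0$.

Finally, suppose $\Phi(z)=0$ with $z$ nonreal. Then $\Phi(\bar z)=0$ too. For $\xi>0$, computing the second divided difference of $\Phi$ at $z,\bar z,\xi$ in two ways gives

$$\frac{\Phi(\xi)}{|\xi-z|^2}=-\int\frac{d\nu(t)}{|z+t|^2(\xi+t)} .$$

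As $\xi\downarrow z_\tau$, the right side is negative and decreases, while the left side has a nonnegative limit. This is impossible. □

### 3.2 The GUS case

For a GUS matrix, the half-plane $\operatorname{Re}s>\alpha$ need not contain $(0,\tau)$. We reach that interval by inversion. Put

$$\widetilde M=JM^{-1}J,\qquad \tilde q=-JM^{-1}q.\tag{3.5}$$

For this pair, $\widetilde A=A^{-1}$ and $\tilde b=-A^{-1}b$. Hence $\tilde x(1/s)=s\,x(s)$ and $\tilde h(1/s)=s^2h(s)$.

**Theorem 3.2.** *Suppose $M$ has the GUS property and $q\ne0$. Then $M$ satisfies* (H$_\alpha$) *with some $\alpha\le\tau$, and $\widetilde M$ satisfies* (H$_\beta$) *with some $\beta\le1/\tau$. Thus Theorem 3.1 represents $h$ on both sides of $\tau$. Moreover:*

(1) *Each of the regions $\operatorname{Re}s>\tau$ and $|s-\tau/2|<\tau/2$ contains at most one zero of $h$, and that zero is real and simple.*

(2) *If $v^\top b\ne0$, then $\tau$ is a pole of order exactly two, and*

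$$\lim_{s\to\tau}(s-\tau)^2h(s)=\Big(\frac{v^\top b}{v^\top w}\Big)^2Q(w)>0 .\tag{3.6}$$

*There is a zero in $(\tau,\infty)$ if and only if $q\notin\pm\mathbb K^n$. There is a zero in $(0,\tau)$ if and only if $q\notin\pm M\mathbb K^n$.*

(3) *If $v^\top b=0$, then $h(s)<0$ for $0<s\ne\tau$.*

*Proof.* Lemmas 2.1(ii) and 2.2(i) provide $\alpha$ and $\beta$. By Lemma 2.3, the rightmost eigenvalue of $A^{-1}$ is real, so it equals $1/\tau$. The same lemma gives $\alpha\le\tau$ and $\beta\le1/\tau$.

Multiplying $(A-sI)x(s)=b$ by $v^\top$ gives

$$(\tau-s)\,v^\top x(s)=v^\top b.\tag{3.7}$$

The hyperplane $v^\top x=0$ meets $\pm\mathbb K^n$ only at $0$, which proves (3). Since $v^\top w>0$, the eigenvalue $\tau$ is algebraically simple, with spectral projector $wv^\top/v^\top w$. This proves (3.6).

In either case $h\not\equiv0$. The disc in (1) is the set $\operatorname{Re}(1/s)>1/\tau$, so (1) follows from Corollary 3.1 applied to $h$ and $\tilde h$.

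In case (2), $\Phi$ is positive just to the right of $z_\tau$. If $q^\top Jq\ge0$, then $\Phi$ is nondecreasing by (3.2) and has no zero beyond $z_\tau$. If $q^\top Jq<0$, then $\Phi\to-\infty$, so it has one. The same argument applies to $\tilde h$, with $\tilde q^\top J\tilde q=Q(M^{-1}q)$. □

Parts (1) and (2) contain [17, Theorem 5.1]. Part (3) is [17, Theorem 5.2], included for completeness.

**Remark 3.1.** The regions in (1) cannot be enlarged, as open sets, while still excluding nonreal zeros for all GUS matrices with the given $\tau$. Let $\lambda=a+i\theta$ be a nonreal point outside both regions, and take

$$A=\operatorname{diag}\Big(\tau,\begin{bmatrix}a&\theta\\-\theta&a\end{bmatrix}\Big),\qquad b=(1,\varepsilon,0)^\top .$$

Since $\operatorname{Re}\lambda\le\tau$ and $\operatorname{Re}(1/\lambda)\le1/\tau$, Lemma 2.1 shows that $JA$ has the GUS property. Here

$$h(s)=\frac1{(s-\tau)^2}-\frac{\varepsilon^2}{(s-\lambda)(s-\bar\lambda)},$$

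and one of its zeros tends to $\lambda$ as $\varepsilon\to0$.

### 3.3 Realize a given curve

We next show that Theorem 3.1 is exact up to limits.

**Theorem 3.3.** *Let $\alpha\le\tau$ be real numbers, and let $\Phi$ be any function of the form* (2.1) *with $\Phi(z_\tau)\ge0$. There are pairs $(M_k,q_k)$, of possibly growing order, with $M_k+M_k^\top\succ2\alpha J$, such that $\tau_k\to\tau$ and $\Phi_k\to\Phi$ locally uniformly in $\Omega$. For $\alpha=0$, every $M_k$ has the GUS property.*

*Proof.* We may take $\alpha=0$. After adding a small constant to $\Phi$, and slightly increasing $\tau$ if it is zero, we may assume $\tau>0$ and $\Phi(z_\tau)>0$.

The integrand in (2.1), multiplied by $(1+t)^2$, is continuous on $\Omega\times[0,\infty]$. Riemann sums therefore converge locally uniformly, and we may assume that $\nu$ consists of finitely many atoms $t_j>0$. Apply to each atom the identity

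$$\frac1{z+t}=\frac1{z_\tau+t}-\frac{z-z_\tau}{(z_\tau+t)^2}+\frac{(z-z_\tau)^2}{(z_\tau+t)^2(z+t)} .$$

The secular function to be realized becomes

$$\frac{c_0}{(s^2-\tau^2)^2}+\frac{c_1}{s^2-\tau^2}-\sum_j\frac{\kappa_j^2}{s^2+t_j},\qquad c_0>0,\quad c_1,\kappa_j\in\mathbb R.\tag{3.8}$$

Choose $a,g\in\mathbb R$ with $4\tau^2a^2=c_0$ and $2ag=c_1$, and let

$$A_0=\tau\begin{bmatrix}1&-2&-2\\0&-1&0\\0&-2&-1\end{bmatrix},\quad b^{(0)}=\begin{bmatrix}a+g\\a\\g\end{bmatrix},\quad B_j=\begin{bmatrix}0&\sqrt{t_j}\\-\sqrt{t_j}&0\end{bmatrix},\quad b^{(j)}=\begin{bmatrix}\kappa_j\\0\end{bmatrix}.$$

Take $A=\operatorname{diag}(A_0,B_1,B_2,\dots)$, and stack $b^{(0)},b^{(1)},\dots$ into $b$. The rightmost eigenvalue of $A$ is $\tau$, and

$$\langle Ax,x\rangle=\tau\,(x_{(1)}-x_{(2)}-x_{(3)})^2\ge0 .$$

Direct substitution gives $(sI-A_0)^{-1}b^{(0)}=(\xi+\omega,\eta,\omega)^\top$, where

$$\xi=\frac a{s-\tau},\qquad\eta=\frac a{s+\tau},\qquad\omega=\frac g{s+\tau}-\frac{2\tau a}{(s+\tau)^2}.$$

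The first block therefore contributes to $h$ the amount

$$\xi^2-\eta^2+2\xi\omega=\frac{4\tau^2a^2}{(s^2-\tau^2)^2}+\frac{2ag}{s^2-\tau^2}.$$

The block $B_j$ contributes $-\kappa_j^2/(s^2+t_j)$. Hence $h$ equals (3.8).

Finally, replace $M=JA$ by $M+\varepsilon I$. The corresponding functions $\Phi_\varepsilon$ are analytic in $\Omega$ and converge to $\Phi$ locally uniformly in $\Omega\setminus\{z_\tau\}$. By the maximum principle, they converge locally uniformly in $\Omega$. □

**Remark 3.2.** A single negative eigenvalue of $M+M^\top$ already permits arbitrarily many positive zeros. Take $M=\operatorname{diag}(-1,B_1,B_2,\dots)$ and $q=(1,\kappa_1,0,\kappa_2,0,\dots)^\top$. Then

$$h(s)=(1+s)^{-2}-\sum_j\frac{\kappa_j^2}{s^2+t_j}\not\equiv0 .$$

For $s>0$, Stieltjes inversion gives

$$(1+s)^{-2}=\frac2\pi\int_0^\infty\frac{\sqrt t\,dt}{(1+t)^2(s^2+t)}.$$

By Richter's theorem [12, Chapter 1], any finitely many integrals against a positive measure are reproduced by a positive measure with finitely many atoms. So $h$ can be made to vanish on any prescribed finite subset of $(0,\infty)$.

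## 4 Compute $s_*$ with guaranteed accuracy

### 4.1 Reduce the problem via a block Arnoldi process

Let $s_0\in\mathbb R$ not be an eigenvalue of $A$, and put $R=(M-s_0J)^{-1}J=(A-s_0I)^{-1}$ and $b_0=x(s_0)$. Then (1.2) becomes

$$x_*=b_0+(s_*-s_0)Rx_*,\qquad x_*\in\partial\mathbb K^n.\tag{4.1}$$

The method of [17] projects onto $\mathcal K_\ell(R,b_0)$. We use instead

$$\mathcal V_0=\operatorname{span}(e_1),\qquad\mathcal V_j=\mathcal K_{j+1}(R,e_1)+\mathcal K_j(R,b_0).$$

Let $P$ be the orthogonal projector onto $\mathcal V_\ell$, and let $P^\perp=I-P$. The *reduced problem* is to find $(\hat s,\hat x)$ with

$$\hat x=b_0+(\hat s-s_0)PR\hat x,\qquad\hat x\in\partial\mathbb K^n.\tag{4.2}$$

Let $Y$ be an orthonormal basis matrix of $\mathcal V_\ell$ with first column $e_1$. It has $m\le2\ell+1$ columns, and $Y^\top JY=J_m$, the matrix $J$ of order $m$. So $Y$ identifies $\mathbb K^m$ with $\mathbb K^n\cap\mathcal V_\ell$, and (4.2) is a problem of order $m$ with data $H=Y^\top RY$ and $Y^\top b_0$. Forming these data takes at most $2\ell+2$ solves with $M-s_0J$.

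### 4.2 Bound the error

Throughout this subsection we assume

$$\text{(H}_\alpha\text{)},\qquad h\not\equiv0,\qquad (s_*,x_*)\text{ satisfies (1.2)},\qquad s_*>\alpha,\qquad \alpha<s_0\ne\tau.\tag{4.3}$$

The case $s_*=\tau$ is allowed. Define

$$\rho=\frac{|s_*-s_0|}{s_*+s_0-2\alpha}<1 .$$

Replacing $M$ by $M-\alpha J$, and subtracting $\alpha$ from $s_0$, $s_*$ and $\hat s$, changes neither (4.1) nor (4.2). We therefore take $\alpha=0$ in the lemmas and proofs.

Let $T=I+2s_0R=(A+s_0I)(A-s_0I)^{-1}$. For every real vector $a$,

$$Q(Ta)-Q(a)=4s_0\langle ARa,Ra\rangle\ge0,\qquad Q(Pa)=Q(a)+\|P^\perp a\|^2.\tag{4.4}$$

The second identity holds because $e_1\in\mathcal V_\ell$. Set

$$\zeta=\frac{s_*-s_0}{s_*+s_0},\qquad y=(s_*+s_0)x_*,\qquad f=2s_0b_0\ne0.$$

Then $|\zeta|=\rho$, and (4.1) reads

$$y=f+\zeta Ty,\qquad y\in\partial\mathbb K^n.\tag{4.5}$$

The same substitution turns the solutions of (4.2) with $\hat s>0$ into the solutions with $|\hat\zeta|<1$ of

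$$\hat y=f+\hat\zeta PT\hat y,\qquad\hat y\in\mathbb K^n,\qquad|\hat\zeta|\le1,\qquad(1-\hat\zeta^2)Q(\hat y)=0.\tag{4.6}$$

We record two observations.

**(O1)** The vector $y$ is not an eigenvector of $T$. Otherwise $x_*$ would be an eigenvector of $A$. Then $b$ and every $x(s)$ would be multiples of $x_*$, giving $h\equiv0$.

**(O2)** Call a matrix $S$ *strictly expansive* if $Q(Sa)>Q(a)$ for all $a\neq0$. Then $S-I$ is nonsingular. The matrix $C=(S+I)(S-I)^{-1}$ satisfies $\langle Cx,x\rangle=Q(Sa)-Q(a)$ for $x=(S-I)a$, so $JC$ has positive definite symmetric part. If only $Q(Sa)\ge Q(a)$ holds, then $S(I+\varepsilon J)$ is strictly expansive for $0<\varepsilon<1$, since $Q(a+\varepsilon Ja)=(1+\varepsilon^2)Q(a)+2\varepsilon\|a\|^2$.

Write $d_j(a)$ for the Euclidean distance from $a$ to $\mathcal V_j$. The norm of $T$ may be arbitrarily large, but $T$ does not increase these distances. This is the purpose of the starting vector $e_1$.

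**Lemma 4.1.** *$d_{j+1}(Ta)\le d_j(a)$ for all $a\in\mathbb R^n$ and $j\ge0$.*

*Proof.* Since $T\mathcal V_j\subseteq\mathcal V_{j+1}$, we may assume $a\perp\mathcal V_j$. Then $a_{(1)}=0$. As $Q(Te_1)\ge1$, the first entry of $Te_1$ is nonzero. Choose $t$ so that $T(a+te_1)$ has first entry zero. Because $Te_1\in\mathcal V_{j+1}$, (4.4) gives

$$d_{j+1}(Ta)^2\le\|T(a+te_1)\|^2=-Q(T(a+te_1))\le-Q(a+te_1)=\|a\|^2-t^2.\qquad\square$$

**Lemma 4.2.** *For $\ell\ge1$, problem* (4.6) *has a solution.*

*Proof.* On $\mathcal V_\ell$, the map $S=PT(I+\varepsilon J)$ is strictly expansive, by (4.4) and (O2). The SOCLCP on $\mathcal V_\ell$ with matrix $JC$ is therefore solvable for every constant vector. So there are $x,g\in\mathbb K^n\cap\mathcal V_\ell$ with

$$\langle x,g\rangle=0,\qquad g=Cx-(S-I)^{-1}f .$$

The second equation says that $g+x=f+S(g-x)$. Put $y_\varepsilon=g+x$. Either one of $x,g$ is zero, or they lie on a common ray. Hence $g-x=\zeta_\varepsilon y_\varepsilon$ with $|\zeta_\varepsilon|\le1$, and

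$$y_\varepsilon=f+\zeta_\varepsilon Sy_\varepsilon,\qquad(1-\zeta_\varepsilon^2)Q(y_\varepsilon)=4\langle x,g\rangle=0 .$$

If $y_\varepsilon$ is bounded along a sequence $\varepsilon\downarrow0$, a limit point solves (4.6).

Otherwise, let $(\zeta',u')$ be a limit point of $(\zeta_\varepsilon,y_\varepsilon/\|y_\varepsilon\|)$. Then $u'$ is a unit vector in $\mathbb K^n\cap\mathcal V_\ell$, with $u'=\zeta'PTu'$ and $(1-\zeta'^2)Q(u')=0$. From

$$Q(y_\varepsilon-f)\ge\zeta_\varepsilon^2Q(y_\varepsilon)=Q(y_\varepsilon)$$

we obtain $2\langle y_\varepsilon,f\rangle\le Q(f)$, and hence $\langle u',f\rangle\le0$.

By (4.4), the form $B(a,a')=\langle PTa,PTa'\rangle-\langle a,a'\rangle$ satisfies $B(a,a)\ge\|P^\perp Ta\|^2$ on $\mathbb R^n$. At $a'=\zeta'u'$ we have $B(a',a')=0$. This has two consequences. First, $P^\perp Ta'=0$, so $u'=\zeta'Tu'$. Second, $a'$ lies in the kernel of $B$, so

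$$0=B(a',\zeta y)=(1-\zeta\zeta')\langle u',y\rangle-\langle u',f\rangle .$$

It follows that $\langle u',y\rangle=0$. Thus $y$ is a multiple of the eigenvector $u'$, contradicting (O1). □

**Lemma 4.3.** *Let $\ell\ge2$, and let $(\hat\zeta,\hat y)$ solve* (4.6). *Put $\hat\rho=|\hat\zeta|$, $u=y/y_{(1)}$ and $\hat u=\hat y/\hat y_{(1)}$. Then*

$$\max\{|\hat\zeta-\zeta|,\ \|\hat u-u\|\}\le\frac{2}{1-\rho}\,(\rho\hat\rho)^{\ell/2}.$$

*Proof.* Both $y$ and $\hat y$ are nonzero because $f\ne0$. Let $p=P^\perp y$ and $\hat p=\hat\zeta P^\perp T\hat y$. Subtracting (4.6) from (4.5) gives

$$T(\zeta y-\hat\zeta\hat y)=y-\hat y-\hat p .$$

Since $\hat p$ is orthogonal to $e_1$ and $\hat y$, we have $Q(y-\hat y-\hat p)=Q(y-\hat y)+2p^\top\hat p-\|\hat p\|^2$. By (4.4), this is at least $Q(\zeta y-\hat\zeta\hat y)$. Using $Q(y)=0$ and $(1-\hat\zeta^2)Q(\hat y)=0$, we get

$$2(1-\zeta\hat\zeta)\langle y,\hat y\rangle\le2p^\top\hat p-\|\hat p\|^2.\tag{4.7}$$

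*The direction.* Since $f\in\mathcal V_1$, and $P$ does not increase $d_{j+1}$ for $j<\ell$, Lemma 4.1 gives

$$d_{j+1}(y)\le\rho\,d_j(y),\qquad d_{j+1}(\hat y)\le\hat\rho\,d_j(\hat y)\qquad(0\le j<\ell).$$

It also gives $\|\hat p\|\le\hat\rho\,d_{\ell-1}(\hat y)$. Put $\delta=d_1(u)$ and $\hat\delta=d_1(\hat u)$. As $d_0(u),d_0(\hat u)\le1$, we obtain

$$\delta\le\rho,\qquad\hat\delta\le\hat\rho,\qquad\frac{\|p\|}{y_{(1)}}=d_\ell(u)\le\rho^{\ell-1}\delta,\qquad\frac{\|\hat p\|}{\hat y_{(1)}}\le\hat\rho^{\ell-1}\hat\delta .$$

The vector $r=u-\hat u$ has first entry zero, so $\|r\|^2=-Q(r)\le2\langle u,\hat u\rangle$. Dividing (4.7) by $y_{(1)}\hat y_{(1)}$ therefore yields

$$\|r\|^2\le\frac2{1-\rho}\,(\rho\hat\rho)^{\ell-1}\,\delta\hat\delta .\tag{4.8}$$

This implies the bound on $\|r\|$.

*The multiplier.* Let $\Pi$ be the orthogonal projector onto $\mathcal V_\ell\cap\mathcal V_1^\perp$. Then $\Pi u=\zeta\Pi Tu$ and $\Pi\hat u=\hat\zeta\Pi T\hat u$, so

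$$\zeta\hat\zeta\,\Pi Tr=\hat\zeta\Pi u-\zeta\Pi\hat u=(\hat\zeta-\zeta)\Pi\hat u+\hat\zeta\Pi r=(\hat\zeta-\zeta)\Pi u+\zeta\Pi r .$$

By Lemma 4.1, $\|\Pi Tr\|\le d_1(Tr)\le\|r\|$. Also $\|\Pi\hat u\|=\hat\delta$, and $\|\Pi u\|^2=\delta^2-d_\ell(u)^2\ge(1-\rho^2)\delta^2$. Hence

$$|\hat\zeta-\zeta|\,\hat\delta\le\hat\rho(1+\rho)\|r\|,\qquad|\hat\zeta-\zeta|\sqrt{1-\rho^2}\,\delta\le2\rho\|r\| .$$

If $\delta\hat\delta>0$, multiply these two inequalities and use (4.8). The factor $\delta\hat\delta$ cancels, leaving

$$|\hat\zeta-\zeta|^2\le\frac{4(1+\rho)}{(1-\rho)\sqrt{1-\rho^2}}(\rho\hat\rho)^\ell\le\frac{4(\rho\hat\rho)^\ell}{(1-\rho)^2}.$$

If $\delta\hat\delta=0$, then (4.8) gives $y=\theta\hat y$ for some $\theta>0$. Thus $p=0$, and (4.7) forces $\hat p=0$. It follows that $(\theta-1)\hat y=(\theta\zeta-\hat\zeta)T\hat y$. By (O1), $\theta=1$ and $\hat\zeta=\zeta$. □

The lemmas combine into the convergence theorem, which we state for general $\alpha$.

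**Theorem 4.1.** *Assume* (4.3). *Let $\ell\ge3$ satisfy $\ell\rho^{\ell/2-1}\le(1-\rho)^2$. Then the reduced problem* (4.2) *has a solution with $\hat s>\alpha$, and every such solution satisfies*

$$\frac{|\hat s-s_*|}{\hat s+s_*-2\alpha}\le\frac{6\rho^\ell}{(1-\rho)^2},\qquad\left\|\frac{\hat x}{\hat x_{(1)}}-\frac{x_*}{x_{*(1)}}\right\|\le\frac{6\rho^\ell}{1-\rho}.\tag{4.9}$$

*Proof.* By Lemma 4.2, (4.6) has a solution. Take any one. If $\rho=0$, it is exact by Lemma 4.3. Otherwise, that lemma and the condition on $\ell$ give

$$|\hat\zeta-\zeta|\le\frac{2\rho^{\ell/2}}{1-\rho}\le\frac{2\rho(1-\rho)}{\ell}.$$

Hence $\hat\rho<1$, so we have a solution of (4.2) with $\hat s>0$. Moreover $\hat\rho\le\rho(1+2/\ell)$, which gives $(\rho\hat\rho)^{\ell/2}\le e\rho^\ell$. Now apply Lemma 4.3 again, using $2e<6$ and

$$\frac{|\hat s-s_*|}{\hat s+s_*}=\frac{|\hat\zeta-\zeta|}{1-\zeta\hat\zeta}.\qquad\square$$

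**Remark 4.1.** If $M+M^\top\succ0$, the theorem applies with $\alpha=0$ to every positive shift $s_0\ne\tau$.

For an arbitrary GUS matrix, it applies whenever $s_0$ and $s_*$ are positive and lie strictly on the same side of $\tau$. On the right this is immediate from Theorem 3.2. On the left, apply it to the pair (3.5), with $\beta$, $1/s_0$ and $1/s_*$ in place of $\alpha$, $s_0$ and $s_*$. No new solves are needed, because $(A^{-1}-s_0^{-1}I)^{-1}=-s_0I-s_0^2R$ and $\tilde x(1/s_0)=s_0b_0$ generate the same spaces $\mathcal V_j$.

**Remark 4.2.** No such theorem holds for the space $\mathcal K_\ell(R,b_0)$ of [17]. Let $M$ be diagonal with distinct positive entries, let $n>\ell$, and take $q=(\varepsilon,1,\dots,1)^\top$. Fix a positive $s_0\ne\tau$, as close to $\tau$ as desired. As $\varepsilon\to0$, we have $s_*\to\tau$, and the Krylov space tends to a subspace of $e_1^\perp$. For small $\varepsilon$, the form $Q$ is negative definite on that space, so the reduced function has no real zero.

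### 4.3 The rate cannot be improved

**Theorem 4.2.** *Let $0<\rho<1$, $\ell\ge1$ and $s_0=1$. There are two problems of order $\ell+2$, both with $M+M^\top\succ0$, that have the same $b_0$, the same $\mathcal V_\ell$ and the same restriction of $R$ to $\mathcal V_\ell$. Their multipliers $s'$ and $s''$ both satisfy $|s-s_0|/(s+s_0)\le\rho$, and yet*

$$\frac{|s'-s''|}{s'+s''}>\rho^{\ell+1}.$$

*Proof.* Put $k=\ell+1$ and $\varphi(\zeta)=(1+\zeta)/(1-\zeta)$. For $\theta=\pm1$, define $T_\theta$ on $\mathbb R^{k+1}$ by

$$T_\theta e_1=e_1,\qquad T_\theta e_j=e_{j+1}\ \ (2\le j\le k),\qquad T_\theta e_{k+1}=\theta e_2 .$$

It preserves $Q$. Let $f=\kappa e_1+e_2$ with $\kappa>0$. For $0\le\zeta<1$,

$$y_\theta(\zeta):=(I-\zeta T_\theta)^{-1}f=\frac{\kappa\,e_1}{1-\zeta}+\frac1{1-\theta\zeta^k}\sum_{j=0}^{k-1}\zeta^je_{j+2}.$$

Consequently,

$$(1-\zeta^2)\,Q(y_\theta(\zeta))=\kappa^2\varphi(\zeta)-\varphi(\theta\zeta^k).$$

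The ratio $F_\theta(\zeta)=\varphi(\zeta)/\varphi(\theta\zeta^k)$ equals $1$ at $\zeta=0$. Its logarithmic derivative is

$$\frac2{1-\zeta^2}-\frac{2\theta k\zeta^{k-1}}{1-\zeta^{2k}},$$

which is positive because $\sum_{j=0}^{k-1}\zeta^{2j}>k\zeta^{k-1}$.

Choose $\kappa^{-2}=F_1(\rho)$. Then $Q(y_1(\zeta))$ has a simple zero at $\zeta'=\rho$. Since $F_{-1}(\rho)>F_1(\rho)$, the function $Q(y_{-1}(\zeta))$ has a simple zero $\zeta''\in(0,\rho)$. The corresponding multipliers are

$$s'=\varphi(\zeta')=\kappa^{-2}\varphi(\rho^k),\qquad s''=\varphi(\zeta'')<\kappa^{-2}.$$

Hence $s'/s''>\varphi(\rho^k)$, which is the asserted inequality.

Increase $\kappa$ slightly so that $\zeta'<\rho$. Then replace $T_\theta$ by $T=T_\theta(I+\varepsilon J)$ with small $\varepsilon>0$. The simple zeros and all strict inequalities persist. Set

$$M=J(T+I)(T-I)^{-1},\qquad q=-\tfrac12(M-J)f .$$

By (O2), $M+M^\top\succ0$. For both signs, $R=(T-I)/2$, $b_0=f/2$ and $\mathcal V_\ell=\operatorname{span}(e_1,\dots,e_{\ell+1})$. The two matrices $R$ differ only in their last column. □

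Thus no estimate of $s_*$ formed from these data can improve the first bound in (4.9), in the worst case, by more than a factor depending on $\rho$.

### 4.4 Choose the shift

**Corollary 4.1.** *Suppose $M+M^\top\succ0$ and $q\notin\mathbb K^n\cup(-M\mathbb K^n)$. Starting from any $\bar s>0$, one can find, with*

$$O\big(\log(2+|\log(s_*/\bar s)|)\big)$$

*factorizations of matrices $M-sJ$, a shift $s_0$ for which both errors in* (4.9), *with $\alpha=0$, are at most $9\cdot5.8^{-\ell}$ for all $\ell\ge4$. The implied constant is absolute.*

*Proof.* We show that one factorization at $s>0$ decides whether $s\le s_*$. The test is of the kind used in [16], but needs no precomputed eigenpair.

As in (3.7), $v^\top b=(\tau-s_*)v^\top x_*$, and $v^\top x_*>0$. If $M-sJ$ is singular, then $s=\tau$. The factorization yields $v$, and the sign of $v^\top b$ decides.

Otherwise, consider

$$e_1^\top(M-sJ)^{-1}e_1=\frac{\det(M_{(2:n,2:n)}+sI)}{\det(M-sJ)} .$$

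The numerator is positive. The denominator is positive at $s=0$, and its only positive root is the simple root $\tau$. So this entry has the sign of $\tau-s$.

By (3.7), $v^\top x(s)>0$ exactly when $s$ and $s_*$ lie strictly on the same side of $\tau$. With Corollary 3.1, it follows that $x(s)\in\operatorname{int}\mathbb K^n$ exactly when $s$ is strictly between $\tau$ and $s_*$, and that $x(s)\in\partial\mathbb K^n$ exactly when $s=s_*$. Together with the sign of $\tau-s$, this determines the sign of $s_*-s$.

Test $\bar s$, and then $\bar s\,2^{\pm2^j}$ for $j=0,1,\dots$ in the indicated direction, until $s_*$ is bracketed. Bisect $\log s$ until the ratio of the endpoints is at most $\sqrt2$. This takes the stated number of tests.

Let $s_0$ be an endpoint other than $\tau$. Then $\rho\le3-2\sqrt2<1/5.8$. For $\ell\ge4$, we have $\ell\rho^{\ell/2-1}\le4\rho\le(1-\rho)^2$, and also $6/(1-\rho)^2<9$. Theorem 4.1 completes the proof. □

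## 5 Concluding remarks

Under (H$_\alpha$), we have represented the secular function on the half-plane $\operatorname{Re}s>\alpha$ and shown that the representation is exact up to limits. It contains the sign table of [17] and extends the sign pattern, for $s>\alpha$, to matrices without the GUS property. Under (4.3), one extra starting vector gives the Krylov reduction a sharp worst-case rate that depends only on the relative position of $\alpha$, $s_0$ and $s_*$.

The error bounds are for exact arithmetic, and we report no numerical experiments. They control the multiplier and the direction $u$ of the solution. When $u^\top Mu>0$, the solution itself is $x_*=-(q^\top u/u^\top Mu)\,u$, and we claim no condition-free bound for this last step. For a general GUS matrix, Theorem 4.1 covers $s_*=\tau$ only if one can take $\alpha<\tau$ or $\beta<1/\tau$. Products of several cones are not treated.
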